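# Statistically Accurate Dantzig-type Estimation Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dantzig-type estimators stay accurate when their optimization problems are solved only roughly, and smoothing methods use this slack to save iterations. We prove conditional limits on such savings for arbitrary algorithms. We construct designs with restricted eigenvalue arbitrarily close to one on which the regularized Dantzig-type estimator attains its usual rate. On the same designs, an estimator with polynomial work needs parallel depth polynomial in the sparsity just to halve the error of the zero vector. This assumes that long reversible computations cannot be fast-forwarded with subexponential work. Under the compatibility condition we exclude polylogarithmic depth, assuming only that some polynomial-time problem has no circuits of such depth. That assumption also excludes every constant-factor approximation of $\ell_1$ minimization in polylogarithmic depth. All the bounds allow unlimited preprocessing of the design.

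## 1 Introduction

Sparse estimation in high dimensions usually calls for a large nonsmooth convex program. For the linear model $y=X\theta^*+\sigma w$, the regularized form of the Dantzig selector (Candès and Tao, 2007) minimizes

$$F(\theta)=\tfrac1n\|X^\top(X\theta-y)\|_\infty+\tau\|\theta\|_1. \tag{1.1}$$

Zhao, Li, Xu and Liu observed that the first term can be smoothed at the scale of the statistical noise without changing the rate of convergence. Their regularized Dantzig-type (RDE) estimator therefore needs fewer iterations than an accurate solution of (1.1). This suggests a broader question. If only statistical accuracy matters, can some relaxation, preconditioner or second-order method reduce the number of sequential steps to a polylogarithm?

When the restricted eigenvalues are bounded above as well as below, gradient methods already do so (Agarwal et al., 2012). Statistical theory, however, needs only the lower bound and normalized columns (Bickel et al., 2009). In that setting the known iteration bounds grow polynomially with the sparsity or the inverse accuracy (Garber, 2025; Karmarkar et al., 2026).

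Existing lower bounds do not say whether this growth is intrinsic. Those for matrix–vector queries (Braverman et al., 2020; Dereziński et al., 2026; Wu and Fang, 2026) come from linear systems, which have polylogarithmic depth once the matrix is given (Csanky, 1976). Zhang et al. (2014) treat designs with small restricted eigenvalues. Cahill et al. (2016) separate the null space and restricted isometry properties, without a computational lower bound. Linear programming is P-hard even approximately (Dobkin et al., 1979; Serna, 1991), but those reductions rely on sign constraints that an approximate $\ell_1$ minimizer may violate grossly.

We answer the question negatively, under the complexity assumptions stated in §2.

(a) With restricted eigenvalue near one, polynomial-work estimation of an $s$-sparse vector requires depth $s^{\Omega(1)}$ (Theorem 4.3).

(b) With compatibility constant near one, nontrivial estimation is as hard as evaluating arbitrary circuits, under quasi-polynomial reductions (Theorem 4.5).

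(c) The same hardness holds for approximating $\ell_1$ minimization within a factor $2^{(\log d)^{\vartheta}}$, for any $\vartheta<1$ (Theorem 4.6).

To our knowledge these results are new. The closest work is that of Kalai, Raz and Regev (2016), who prove hardness of approximate linear programming over a fixed polytope using no-signaling proofs (Kalai, Raz and Rothblum, 2014). We borrow their use of local views with matching marginals, and the idea of computing on encoded data (Spielman, 1996). Their variables are probabilities. Ours are signed and may have total mass far larger than the true solution. We handle this by making every local step injective and every marginalization part of a lossless expander. Diffuse mass then cannot collect into large entries.

**Notations:** We write $\|v\|_{[L]}$ for the sum of the $L$ largest absolute entries of $v$; this is a norm. For a map $\varphi:\Lambda\to\Omega$ and $v\in\mathbb R^\Lambda$, the marginal $\varphi v\in\mathbb R^\Omega$ has entries $(\varphi v)_\omega=\sum_{\varphi(g)=\omega}v_g$. The indicator vector of $S$ is $1_S$.

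We set out the statistical and computational models in §2, build the designs in §3, and state the lower bounds in §4. Limitations are discussed in §5, and the proofs are in §6.

## 2 Background

Throughout, $X\in\mathbb R^{n\times d}$ has columns of norm at most $\sqrt n$, $w\sim N(0,I_n)$, and $\theta^*$ has support $S$ with $|S|=s$.

**Definition 2.1.** The design satisfies $\mathrm{RE}(s,\varepsilon)$ if
$$\|\delta\|_2\le(1+\varepsilon)\|X\delta\|_2/\sqrt n+\varepsilon\|\delta\|_1/\sqrt s\quad\text{for all }\delta.$$
It satisfies $\mathrm{Comp}(S,\varepsilon)$ if
$$\|\delta_S\|_1\le(1+\varepsilon)\sqrt{s/n}\,\|X\delta\|_2+\varepsilon\|\delta\|_1\quad\text{for all }\delta.$$

The first condition implies the second for every $S$. Consider the usual cone $\|\delta_{S^c}\|_1\le(1+\gamma)\|\delta_S\|_1$, with $(2+\gamma)\varepsilon<1$. The two conditions respectively bound the restricted eigenvalue and the compatibility constant (van de Geer and Bühlmann, 2009) from below by $(1-(2+\gamma)\varepsilon)^2/(1+\varepsilon)^2$.

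Such designs are statistically easy. Appendix A proves the following variant of the main bound of Zhao et al.

**Proposition 2.2.** Suppose $\mathrm{Comp}(S,1/10)$ holds, $\tau=1/(4s)$, and $\sigma\|X^\top w\|_\infty/n\le\lambda$. Every $\tilde\theta$ with $F(\tilde\theta)\le F(\theta^*)+\lambda/2$ satisfies $\|\tilde\theta-\theta^*\|_1\le40s\lambda$. Under $\mathrm{RE}(s,1/10)$ it also satisfies $\|\tilde\theta-\theta^*\|_2\le15\sqrt s\lambda$.

This covers the RDE estimator with smoothing parameter $\mu\le\lambda$. The choice $\lambda=2\sigma\sqrt{\log d/n}$ is valid with probability at least $1-2/d$.

**Definition 2.3.** An *estimator* is a randomized Boolean circuit with fan-in two. Its input contains, for each $i$, a nonempty bit string that is an arbitrary function of $y_i$. Its output consists of $d$ fixed-point numbers. Its *work* is its number of gates, including inputs and outputs, and its *depth* is the length of its longest path. The circuit may depend arbitrarily on $X$, $s$, $\sigma$ and the signal amplitude.

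**Example 2.4.** At polynomial precision, matrix products, thresholding, sorting and linear solves have polynomial work and polylogarithmic depth. A depth lower bound therefore bounds the iteration count of smoothing methods, ADMM, reweighted least squares and interior point methods. Since dependence on $X$ is free, it also applies to precomputed preconditioners and trained unrolled networks (Gregor and LeCun, 2010).

No superlogarithmic depth lower bound is known for any problem in P, so we need assumptions.

**Assumption 2.5.** Some language in P has no Boolean circuits of polylogarithmic depth.

A *reversible circuit* is a sequence of gates, each applying a permutation of $\{0,1\}^3$ to three of the wires.

**Assumption 2.6.** There is $\alpha>0$ such that the following holds for every sufficiently small $\rho>0$ and infinitely many $N$. Some reversible circuit with $N$ wires and $G=\lfloor2^{\rho N}\rfloor$ gates has a first output bit that no Boolean circuit of size $2^{\alpha N}$ and depth $G^\alpha$ computes.

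Assumption 2.5 is standard. For Assumption 2.6, note that direct evaluation has depth $O(G)$, while a lookup table has depth $O(N)$ and size about $2^N$. The assumption says that one cannot be far below both depth $G$ and size $2^N$. It is a worst-case, exponential-strength version of the sequentiality assumed for iterated cryptographic permutations (Boneh et al., 2018).

## 3 Coded Computation and Design Matrices

### 3.1 Lossless Families

**Definition 3.1.** Maps $\varphi_1,\dots,\varphi_q:\Lambda\to\Omega$ are *$(K,\zeta)$-lossless* if $\sum_a|\varphi_a(U)|\ge(1-\zeta)q|U|$ whenever $U\subseteq\Lambda$ and $|U|\le K$.

A family stays lossless when each map is replaced by one from whose value it can be recovered. We need two more properties. The first adapts the collision argument of Berinde et al. (2008).

**Lemma 3.2.** Let $(\varphi_a)$ be $(K,\zeta)$-lossless.

(i) For an integer $L\le K$, put $\eta=2\zeta+L/K$. Every $v\in\mathbb R^\Lambda$ satisfies
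$$\frac1q\sum_a\Big|\,\|\varphi_av\|_{[L]}-\|v\|_{[L]}\Big|\le\eta\|v\|_1.$$

(ii) The maps $(g^1,\dots,g^J)\mapsto(\varphi_a(g^1),\dots,\varphi_a(g^J))$ on $\Lambda^J$ are $(K,J\zeta)$-lossless.

### 3.2 Coded Computations

**Definition 3.3.** A *coded computation* has a set $\mathcal P$ of positions, a label set $\Lambda$, a symbol set $\Omega$, and $T$ steps. Step $t$ partitions $\mathcal P$ into blocks of size $q$, and $B_t(a)$ denotes the block containing $a$. It also specifies maps $\mathrm{in}_{t,a},\mathrm{out}_{t,a}:\Lambda\to\Omega$. For every block $B$, both families $(\mathrm{in}_{t,a})_{a\in B}$ and $(\mathrm{out}_{t,a})_{a\in B}$ must be $(K,\zeta)$-lossless.

A *run* assigns a label $g_{t,B}$ to each block of each step so that
$$\mathrm{in}_{t,a}(g_{t,B_t(a)})=\mathrm{out}_{t-1,a}(g_{t-1,B_{t-1}(a)})\qquad(t\ge2,\ a\in\mathcal P).$$

There are $s_0=T|\mathcal P|/q$ blocks in all. Put $d_0=s_0|\Lambda|$, and split each $\delta\in\mathbb R^{d_0}$ into pieces $\delta_{t,B}\in\mathbb R^\Lambda$. Define a matrix $A$ by
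$$(A\delta)_{t,a}=\mathrm{in}_{t,a}\,\delta_{t,B_t(a)}-\mathrm{out}_{t-1,a}\,\delta_{t-1,B_{t-1}(a)}\in\mathbb R^\Omega,$$
where the second term is absent for $t=1$. Its entries lie in $\{0,\pm1\}$, and each column has at most $2q$ nonzero entries.

We identify a run with its $s_0$-sparse indicator vector $x$. Then $Ax$ vanishes for $t\ge2$, and at $t=1$ it indicates the input symbols. So $Ax$ is available without executing the computation. The next theorem shows that $Ax$ nevertheless determines $x$ robustly.

**Theorem 3.4.** With $L$ and $\eta$ as in Lemma 3.2, every $\delta$ satisfies
$$\sum_{t,B}\|\delta_{t,B}\|_{[L]}\le\frac Tq\sum_{t,a}\|(A\delta)_{t,a}\|_{[L]}+2T\eta\|\delta\|_1. \tag{3.1}$$

We now give two ways to encode a circuit computing $f:\{0,1\}^N\to\{0,1\}$. Fix $\varepsilon\in(0,1/2]$. In both, $A$ does not depend on the input $u$, and each input has a run $x(u)$ with these properties.

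- **(P1)** The vector $Ax(u)$ is computable from $u$ in size $d_0^{O(1)}$ and depth $O(\log^2d_0)$, with absolute constants.
- **(P2)** There are fixed disjoint column sets $J_0,J_1$ such that $x(u)$ has at least $(1-\varepsilon)s_0$ ones in $J_{f(u)}$ and none in $J_{1-f(u)}$.

**Example 3.5** (General Circuits). Let the circuit have $G$ NAND gates, and let $m=\lceil\log_2(N+2G)\rceil$. Take an odd prime $q>m$. The memory has cells $v_j\in\mathbb F_q$ indexed by $j\in\{0,1\}^m$. Initially $N$ cells hold $u$ and the rest are zero.

An instruction has the form $v_j\leftarrow v_j+\psi(v_i)$, with $i\ne j$ and $\psi$ arbitrary. A NAND gate takes three instructions: add its two inputs into a fresh cell $j$, then add $1\{v_j\ne2\}$ into another fresh cell. Pad the program to $T=\lceil3G/\varepsilon\rceil$ instructions by reading the output cell with $\psi=0$.

Let $\mathcal P=\mathbb F_q^{m+1}$ and $\Omega=\mathbb F_q$. Encode the memory by the homogeneous polynomial
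$$p_v(a)=\sum_jv_j\chi_j(a),\qquad\chi_j(a)=\prod_{k:j_k=1}a_k\prod_{k:j_k=0}(a_0-a_k).$$
With $\bar\imath=(1,i)$ we have $\chi_j(\bar\imath)=1\{i=j\}$. Hence the coefficient of $z^m$ in $p_v(a+z\bar\imath)$ is $v_i$, for every $a$.

For an instruction $(i,j,\psi)$, the blocks are the lines $B=\{a_B+z\bar\imath:z\in\mathbb F_q\}$. The labels are polynomials $g(z)$ of degree at most $m$, and $g_m$ denotes the coefficient of $z^m$. At $a=a_B+z\bar\imath$, set
$$\mathrm{in}_{t,a}(g)=g(z),\qquad\mathrm{out}_{t,a}(g)=g(z)+\psi(g_m)\chi_j(a_B+z\bar\imath).$$

The added polynomial has no $z^m$ term, so the update permutes the labels. Distinct labels therefore collide at no more than $m$ positions in either family. Both families are thus $(K,mK/(2q))$-lossless for every $K$. With $K=\lfloor\sqrt q\rfloor$ and $L=1$,
$$\eta\le(m+2)/\sqrt q,\qquad s_0=Tq^m,\qquad d_0=Tq^{2m+1}. \tag{3.2}$$

The run labels each line by the restriction of $p_v$ just before the instruction. Each input symbol is a sum of $N$ terms modulo $q$, which gives (P1). For (P2), let $J_b$ consist of the labels in the padding steps with $g_m=b$.

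The second encoding uses the following result of Guruswami, Umans and Vadhan (2009, Theorem 3.3). Let $E$ be irreducible of degree $k$ over $\mathbb F_q$. On polynomials $g$ of degree less than $k$, the maps
$$\Phi_a(g)=\big((g^{h^i}\bmod E)(a)\big)_{0\le i<r},\qquad a\in\mathbb F_q,$$
are $(h^r,(k-1)(h-1)r/q)$-lossless.

Take $h$ a power of two, $q=h^6$, $r=12$ and $\nu=6k$. Raising to the power $h$ is $\mathbb F_h$-linear, an observation used by Cheraghchi (2010). We obtain matrices $\Phi_a\in\mathbb F_h^{72\times\nu}$ that are $(h^{12},2\nu/h^5)$-lossless.

**Example 3.6** (Reversible Circuits). Let $f$ be the first output bit of a reversible circuit with $N$ wires and $G$ gates. Suppose $h\ge2(G+1)/\varepsilon$ and $\nu^2\log_2h\ge N$. Store the wires in a matrix $M\in\mathbb F_h^{\nu\times\nu}$, with $\log_2h$ bits per entry.

Gate $\ell$ applies a permutation $\pi_\ell$ of $\mathbb F_h^{3\times3}$ to some $3\times3$ submatrix, turning $M_{\ell-1}$ into $M_\ell$. Pad to $h/2$ gates with identity gates whose submatrix contains the output bit.

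Form $P_{\ell,a}\in\mathbb F_h^{75\times\nu}$ by appending to $\Phi_a$ the three unit rows that select the rows of gate $\ell$. Form $Q_{\ell,b}$ from $\Phi_b$ in the same way, selecting its columns. Put $P_{0,a}=P_{1,a}$ and $Q_{0,b}=Q_{1,b}$.

Let $\mathcal P=\mathbb F_q^2$, $\Omega=\mathbb F_h^{75\times75}$ and $\Lambda=\mathbb F_h^{\nu\times75}$. For $\omega\in\Omega$ with lower right $3\times3$ corner $c$, define
$$U_{\ell,a,b}(\omega)=\omega+P_{\ell,a}\Delta_\ell(c)Q_{\ell,b}^\top.$$
Here $\Delta_\ell(c)$ equals $\pi_\ell(c)-c$ on the submatrix of gate $\ell$ and is zero elsewhere. The corner of the result is $\pi_\ell(c)$, so $U_{\ell,a,b}$ is a bijection. It sends $P_{\ell,a}M_{\ell-1}Q_{\ell,b}^\top$ to $P_{\ell,a}M_\ell Q_{\ell,b}^\top$.

Each gate takes two steps, specified at position $(a,b)$ as follows.

| Step | Blocks | $\mathrm{in}(g)$ | $\mathrm{out}(g)$ | Label in the run |
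|---|---|---|---|---|
| $2\ell-1$ | $b$ fixed | $P_{\ell-1,a}g$ | $P_{\ell,a}g$ | $M_{\ell-1}Q_{\ell-1,b}^\top$ |
| $2\ell$ | $a$ fixed | $(Q_{\ell-1,b}g)^\top$ | $U_{\ell,a,b}((Q_{\ell,b}g)^\top)$ | $(P_{\ell,a}M_{\ell-1})^\top$ |

Substitution shows that the last column is a run. Each map determines the images of all 75 columns of $g$ under $\Phi_a$ in odd steps, and under $\Phi_b$ in even steps. Lemma 3.2(ii) therefore gives
$$T=h,\quad s_0=h^7,\quad|\Lambda|=h^{75\nu},\quad K=h^{12},\quad\zeta=150\nu/h^5. \tag{3.3}$$

The input symbols are $\mathbb F_2$-linear in $u$, which gives (P1). For $\ell\ge G+2$, every label of the run shows the output bit in a known place. Sorting the labels of those steps by that bit gives (P2).

### 3.3 Design Matrices

The matrix $A$ is poorly conditioned and has many rows. Repeating each variable fixes the conditioning, and a random projection fixes the number of rows.

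**Theorem 3.7.** Fix a coded computation, $L\le K$ and $\varepsilon\in(0,1/2]$. Put
$$R=\lceil2T^2Ls_0/\varepsilon^4\rceil,\qquad s=s_0R,\qquad d=d_0R.$$
There is an absolute constant $C_0$ such that every $n\ge C_0\varepsilon^{-2}s\log d$ admits a design $X\in\mathbb R^{n\times d}$ with the following properties.

(i) For a fixed sign matrix $\Psi'$ and a scalar $c_X$, every run satisfies $X(x\otimes1_R)=c_X\Psi'Ax$.

(ii) If $2T\eta\le\varepsilon$, then $\mathrm{Comp}(S,3\varepsilon)$ holds for the support $S$ of every $x\otimes1_R$ with $x$ a run.

(iii) If $2T\eta+L^{-1/2}\le\varepsilon/\sqrt{s_0}$, then $\mathrm{RE}(s,3\varepsilon)$ holds.

## 4 Statistical and Computational Lower Bounds

**Definition 4.1.** Put $r_1=1-\varepsilon$ and $r_2=1/2$. A design with a family $\mathcal S$ of supports is *$(W,D)$-hard* if the following holds for all $\beta>0$, $\sigma\ge0$ and $p\in\{1,2\}$. For every estimator with work at most $W$ and depth at most $D$, some $\theta^*=\beta1_S$ with $S\in\mathcal S$ satisfies
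$$\mathbb P\big(\|\hat\theta-\theta^*\|_p\ge r_p\|\theta^*\|_p\big)>1/3.$$

On a hard design the error is comparable to that of the zero vector, even without noise. Our reduction is unconditional.

**Theorem 4.2.** Build $X$ by Theorem 3.7 from Example 3.5 or 3.6, and let $\mathcal S$ consist of the supports of the vectors $x(u)\otimes1_R$. If $(X,\mathcal S)$ is not $(W,D)$-hard, then $f$ has a Boolean circuit of size $(dW)^{O(1)}$ and depth $D+O(\log^2(dW))$. The implied constants are absolute.

### 4.1 Restricted Eigenvalue Condition

**Theorem 4.3.** Suppose Assumption 2.6 holds, and fix $\varepsilon\in(0,1/10]$ and $C\ge1$. There are infinitely many pairs $(s,d)$, with $d$ polynomial in $s$, such that every $n\ge9C_0\varepsilon^{-2}s\log d$ admits a design that satisfies $\mathrm{RE}(s,\varepsilon)$ and is $(d^C,s^{\alpha/24})$-hard for a family of supports of size $s$.

**Remark 4.4.** Polynomial depth in $s$ is also sufficient. Take $\beta=50\lambda$, so that the bounds of Proposition 2.2 beat both thresholds in Definition 4.1. Minimizing $F$ over $\|\theta\|_1\le50s\lambda$ is a matrix game with entries $O(s\lambda)$. The smoothing method of Nesterov (2005) solves it to accuracy $\lambda/2$ in $O(s\log d)$ iterations. Under Assumption 2.6, other methods can improve the power of $s$ but cannot remove it.

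### 4.2 Compatibility Condition

**Theorem 4.5.** Suppose Assumption 2.5 holds, and fix $\varepsilon\in(0,1/10]$ and $C\ge1$. For infinitely many pairs $(s,d)$ and every $n\ge9C_0\varepsilon^{-2}s\log d$, there are a design and a family $\mathcal S$ of supports of size $s$ such that:

- $\mathrm{Comp}(S,\varepsilon)$ holds for all $S\in\mathcal S$;
- the design is $(e^{(\log d)^C},(\log d)^C)$-hard.

### 4.3 Approximate $\ell_1$ Minimization

For a matrix $A'$ with full row rank and columns $a_1,\dots,a_d$, let $\mathrm{OPT}(b)=\min\{\|x\|_1:A'x=b\}$. This is the value of the Dantzig selector with zero tolerance.

**Theorem 4.6.** Suppose Assumption 2.5 holds, and fix $\vartheta\in(0,1)$. There is a sequence of matrices $A'$ with entries in $\{0,\pm1\}$, and thresholds $s_0$, for which no circuits of depth polylogarithmic in $d$ distinguish
$$\mathrm{OPT}(b)\le s_0\qquad\text{from}\qquad\mathrm{OPT}(b)\ge2^{(\log d)^\vartheta}s_0$$
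on 0/1 vectors $b$.

**Corollary 4.7.** The same inapproximability holds for $\ell_1$ regression, for $\ell_\infty$ regression in the form $\min\{\|A'^\top v\|_\infty:b^\top v=1\}$, and for the covering semidefinite program
$$\min\Big\{\sum_jz_j:\ z\ge0,\ \sum_jz_ja_ja_j^\top\succeq bb^\top\Big\}.$$

By contrast, positive linear programs and packing semidefinite programs can be approximated in polylogarithmic depth (Luby and Nisan, 1993; Jain and Yao, 2011). An extension to covering constraints was announced by Jambulapati et al. (2020), who later reported an error in it.

## 5 Discussion

An upper bound on restricted eigenvalues is unnecessary for statistical accuracy. Our results indicate that it cannot simply be dropped from guarantees of logarithmic iteration count, whatever the algorithm.

Three limitations remain. First, Theorem 4.3 rests on the less standard Assumption 2.6. We do not obtain it from Assumption 2.5, because Example 3.5 has too many blocks for Theorem 3.7(iii). Second, the exponent $\alpha/24$ is not optimized, and the best exponent is open. Third, the designs are worst-case constructions, and the bounds concern estimation of $\theta^*$ rather than prediction.

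## 6 Proofs of Main Results

### 6.1 Proof of Lemma 3.2

We first prove a weighted form of losslessness.

$(*)$ Let at most $K$ labels carry nonnegative weights. For each $a$ one can delete some labels so that $\varphi_a$ is injective on the rest, and the deleted weight, averaged over $a$, is at most $\zeta$ times the total.

List the labels $g_1,g_2,\dots$ with weights $w_1\ge w_2\ge\cdots$. For each $a$, delete $g_j$ if an earlier label has the same image. Let $c_j$ count the $a$ for which $g_j$ is deleted. For every $k$,
$$\sum_{j\le k}c_j=qk-\sum_a|\varphi_a(\{g_1,\dots,g_k\})|\le\zeta qk.$$
Summation by parts gives $\sum_jc_jw_j\le\zeta q\sum_jw_j$, proving $(*)$.

**(i)** Sort the labels by decreasing $|v_g|$ and cut them into consecutive groups $H_1,H_2,\dots$ of size $K$, the last possibly smaller. Apply $(*)$ in each group with weights $|v_g|$. Let $v^a$ be $v$ with the entries deleted for $a$ set to zero, and put $e_a=\|v-v^a\|_1$. The average of $e_a$ is at most $\zeta\|v\|_1$.

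Write
$$\varphi_av=\varphi_av^a_{H_1}+\sum_{j\ge2}\varphi_av^a_{H_j}+\varphi_a(v-v^a).$$
The last term has $\ell_1$ norm at most $e_a$. By injectivity within groups, the middle term has $\ell_\infty$ norm at most
$$\sum_{j\ge2}\|v_{H_j}\|_\infty\le\|v\|_1/K.$$
The first term has the same nonzero entries as $v^a_{H_1}$. Its $[L]$-norm is therefore within $e_a$ of $\|v_{H_1}\|_{[L]}=\|v\|_{[L]}$. Hence
$$\big|\|\varphi_av\|_{[L]}-\|v\|_{[L]}\big|\le2e_a+L\|v\|_1/K,$$
and averaging proves (i).

**(ii)** Let $U\subseteq\Lambda^J$ with $|U|\le K$. For each $j$ and each prefix $(g^1,\dots,g^{j-1})$, consider the $j$th components of the members of $U$ with that prefix. Weight each component by the number of those members that have it, and apply $(*)$.

For a given $a$, remove every member that has a deleted component. On average at most $J\zeta|U|$ members are removed. Two distinct survivors have different images at the first component where they differ. This proves (ii). ∎

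### 6.2 Proof of Theorem 3.4

Put $N_t=\sum_B\|\delta_{t,B}\|_{[L]}$ and $m_t=\sum_B\|\delta_{t,B}\|_1$, with $N_0=m_0=0$. Applying Lemma 3.2(i) to each block gives
$$\frac1q\sum_a\|\mathrm{in}_{t,a}\delta_{t,B_t(a)}\|_{[L]}\ge N_t-\eta m_t,\qquad
\frac1q\sum_a\|\mathrm{out}_{t,a}\delta_{t,B_t(a)}\|_{[L]}\le N_t+\eta m_t.$$
By the definition of $A$ and the triangle inequality,
$$N_t\le N_{t-1}+\eta(m_t+m_{t-1})+\frac1q\sum_a\|(A\delta)_{t,a}\|_{[L]}.$$
So every $N_t$ is at most $2\eta\|\delta\|_1+q^{-1}\sum_{t',a}\|(A\delta)_{t',a}\|_{[L]}$. Summing over $t$ gives (3.1). ∎

### 6.3 Proof of Theorem 3.7

Let $\bar A=A/\sqrt{2q}$, whose columns have norm at most one. There are $s_0q$ pairs $(t,a)$. By Cauchy–Schwarz, the first term on the right of (3.1) is at most $T\sqrt{2Ls_0}\,\|\bar A\delta\|_2$. Thus every $z\in\mathbb R^{d_0}$ satisfies
$$\sum_{t,B}\|z_{t,B}\|_{[L]}\le\varepsilon^2\sqrt R\,\|\bar Az\|_2+2T\eta\|z\|_1. \tag{6.1}$$

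For $\delta\in\mathbb R^{d_0\times R}$, define $z_j=\sum_r\delta_{jr}$ and $\delta^\perp=\delta-z\otimes1_R/R$. Then
$$\|z\|_1\le\|\delta\|_1,\qquad\|\delta\|_2^2=\|\delta^\perp\|_2^2+\|z\|_2^2/R.$$
Define a linear map $Z$ by $Z\delta=(\delta^\perp,\ \varepsilon\bar Az)/\sqrt{1+\varepsilon^2}$. Its columns have norm at most one.

Under the hypothesis of (ii), let $S=S_0\times[R]$, where $S_0$ has one label in each block. By (6.1) and Cauchy–Schwarz,
$$\begin{aligned}\|\delta_S\|_1&\le\sqrt s\|\delta^\perp\|_2+\|z_{S_0}\|_1\\
&\le\sqrt s\big(\|\delta^\perp\|_2+\varepsilon^2\|\bar Az\|_2\big)+\varepsilon\|\delta\|_1
\le(1+\varepsilon)\sqrt s\|Z\delta\|_2+\varepsilon\|\delta\|_1.\end{aligned}\tag{6.2}$$

Under the hypothesis of (iii), combine (6.1) with $\|z\|_2\le\|z\|_{[L]}+\|z\|_1/\sqrt L$. This gives $\|z\|_2/\sqrt R\le\varepsilon\|\bar Az\|_2+\varepsilon\|\delta\|_1/\sqrt s$. Hence
$$\|\delta\|_2\le(1+\varepsilon)\|Z\delta\|_2+\varepsilon\|\delta\|_1/\sqrt s. \tag{6.3}$$

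Now let $\Psi$ have $n$ rows of independent uniform signs. The matrix deviation inequality (Liaw et al., 2017) states that, for a bounded set $\mathcal T$ and a standard Gaussian vector $g$,
$$\mathbb E\sup_{v\in\mathcal T}\big|\|\Psi v\|_2-\sqrt n\|v\|_2\big|\le C\,\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|$$
with $C$ absolute. Take $\mathcal T$ to be the image of the unit $\ell_1$ ball under $Z$. The right side is then at most $C\sqrt{2\log(2d)}$. For large enough $C_0$, some $\Psi$ therefore satisfies
$$\big|\|\Psi Z\delta\|_2/\sqrt n-\|Z\delta\|_2\big|\le\varepsilon\|\delta\|_1/\sqrt s\quad\text{for all }\delta.$$

Set $X=\Psi Z/(1+\varepsilon)$. Its columns have norm at most $\sqrt n$, and
$$\|Z\delta\|_2\le(1+\varepsilon)\|X\delta\|_2/\sqrt n+\varepsilon\|\delta\|_1/\sqrt s.$$
Substituting in (6.2) and (6.3) proves (ii) and (iii). For $\delta=x\otimes1_R$ we have $\delta^\perp=0$ and $z=Rx$, which proves (i). ∎

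### 6.4 Proof of Theorem 4.2

Suppose an estimator with work at most $W$ and depth at most $D$ violates Definition 4.1 for some $\beta,\sigma,p$. Given $u$, let $\theta^*=\beta x(u)\otimes1_R$ and $b=f(u)$. Extend $J_0$ and $J_1$ to include all copies of their columns. By (P2),
$$\|\hat\theta_{J_b}\|_p-\|\hat\theta_{J_{1-b}}\|_p\ge(1-\varepsilon)^{1/p}\|\theta^*\|_p-2^{1-1/p}\|\hat\theta-\theta^*\|_p.$$
The right side is positive whenever $\|\hat\theta-\theta^*\|_p<r_p\|\theta^*\|_p$. Comparing the two sums of $p$th powers therefore returns $f(u)$ with probability at least $2/3$.

Take the majority of $O(N)$ repetitions with independent noise and coins. For each $u$ it errs with probability less than $2^{-N}$. As in Adleman (1978), some fixed choice of all noise vectors and coins is then correct for every $u$.

It remains to supply the inputs. By Theorem 3.7(i), $y_i=\beta c_Xk_i+\sigma w_i$, where $k_i=(\Psi'Ax(u))_i$ is an integer with $|k_i|\le|\mathcal P|\le d$. By (P1), these $n\le W$ integers are computable in size $(dW)^{O(1)}$ and depth $O(\log^2d)$. Since $w_i$ is now fixed, each bit encoding $y_i$ is a table lookup on $k_i$.

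The final arithmetic and the majority have size $(dW)^{O(1)}$ and depth $O(\log^2(dW))$. ∎

### 6.5 Proof of Theorem 4.3

Apply the constructions with $\varepsilon'=\varepsilon/3$. Hardness for $\varepsilon'$ implies hardness for $\varepsilon$. Fix a small $\rho$, and take the circuits supplied by Assumption 2.6.

In Example 3.6, let $h$ be the least power of two with $h\ge2(G+1)/\varepsilon'$, and let $\nu=6\lceil\rho^{-1/2}\rceil$. Then $\nu^2\log_2h\ge N$. Choose $L=\lceil4h^7/\varepsilon'^2\rceil$. By (3.3), for large $N$ we have $L\le K$ and
$$2T\eta=\frac{600\nu}{h^4}+\frac{2L}{h^{11}}=O(h^{-4})\le\frac{\varepsilon'}{2\sqrt{s_0}},\qquad L^{-1/2}\le\frac{\varepsilon'}{2\sqrt{s_0}}.$$
Theorem 3.7(iii) gives $\mathrm{RE}(s,\varepsilon)$.

Here $s=\Theta(h^{23})=\Theta(G^{23})$ and $d=sh^{75\nu}$, so $d$ is polynomial in $s$. For large $N$ we also have $\log d=O(\sqrt\rho N)$ with an absolute constant.

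Suppose the design is not $(d^C,s^{\alpha/24})$-hard. Theorem 4.2 then gives a circuit for $f$ of size $2^{O(C\sqrt\rho N)}$ and depth $O(G^{23\alpha/24})+O(N^2)$. If $\rho$ is small enough in terms of $C$ and $\alpha$, this contradicts Assumption 2.6 for large $N$. ∎

### 6.6 Proof of Theorem 4.5

Take a language as in Assumption 2.5, with NAND circuits of size $G=N^{O(1)}$. Use Example 3.5 with $\varepsilon'=\varepsilon/3$ and the least prime $q\ge(2T(m+2)/\varepsilon')^2$.

By (3.2), $2T\eta\le\varepsilon'$, so Theorem 3.7(ii) gives compatibility. Also $\log d=O(\log^2N)$. Suppose that for all large $N$ some admissible $n$ gave a design that is not hard. Theorem 4.2 would then give circuits of depth $(\log N)^{O(1)}$ for the language, a contradiction. ∎

### 6.7 Proofs of Theorem 4.6 and Corollary 4.7

Use the same language, and Example 3.5 with $\varepsilon=1/2$. Fix an integer $j\ge2$ with $j/(j+1)>\vartheta$, and take a prime $q$ with $\log q=\Theta(\log^jN)$. Put $\xi=2T(m+2)/\sqrt q$, which bounds both $2T\eta$ and $T/q$.

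Let $A^-$ be $A$ with the columns in $J_0$ removed. Set $A'=[A^-,I]$ and $b=Ax(u)$.

If $f(u)=1$, the run is feasible, so $\mathrm{OPT}(b)\le s_0$.

If $f(u)=0$, let $(x',e)$ be feasible, and extend $x'$ by zeros on $J_0$. The vector $\delta=x'-x(u)$ satisfies $A\delta=-e$. By (P2), it has an entry $-1$ in at least $s_0/2$ blocks. Inequality (3.1) with $L=1$ gives
$$s_0/2\le\xi\big(\|e\|_1+\|x'\|_1+s_0\big).$$
Hence $\mathrm{OPT}(b)\ge(1/(2\xi)-1)s_0\ge q^{1/3}s_0$ for large $N$.

The matrix $A'$ has $d$ columns with $\log d=O(\log^{j+1}N)$, so eventually $q^{1/3}\ge2^{(\log d)^\vartheta}$. By (P1), a distinguishing circuit of polylogarithmic depth would contradict Assumption 2.5. This proves Theorem 4.6.

For the corollary, $\mathrm{OPT}(b)=\min_{x'}\{\|A^-x'-b\|_1+\|x'\|_1\}$ is an $\ell_1$ regression. By duality, the $\ell_\infty$ problem has value $1/\mathrm{OPT}(b)$.

The semidefinite program has value $\mathrm{OPT}(b)^2$, which is Elfving's (1952) identity. Indeed, if $A'x=b$, then $z_j=\|x\|_1|x_j|$ is feasible by Cauchy–Schwarz. Conversely, test the constraint against a dual optimum $v$, for which $\|A'^\top v\|_\infty\le1$ and $b^\top v=\mathrm{OPT}(b)$. This gives $\sum_jz_j\ge\mathrm{OPT}(b)^2$. ∎

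## A Proof of Proposition 2.2

Put $\delta=\tilde\theta-\theta^*$, $a=\|X^\top X\delta\|_\infty/n$ and $b=\tau\|\delta\|_1$. Hölder's inequality gives $\|X\delta\|_2^2/n\le4sab$. Also $\|\theta^*\|_1-\|\tilde\theta\|_1\le2\|\delta_S\|_1-\|\delta\|_1$. The hypothesis on $F$ and compatibility now yield
$$a+b\le2.5\lambda+2\tau\|\delta_S\|_1\le2.5\lambda+1.1\sqrt{ab}+0.2b\le2.5\lambda+0.75(a+b).$$
So $a+b\le10\lambda$. It follows that $\|\delta\|_1\le40s\lambda$ and $\|X\delta\|_2/\sqrt n\le10\sqrt s\lambda$. Under $\mathrm{RE}(s,1/10)$, these give $\|\delta\|_2\le15\sqrt s\lambda$. ∎

## References

Adleman, L. (1978). Two theorems on random polynomial time. *FOCS*.

Agarwal, A., Negahban, S. and Wainwright, M. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40.

Berinde, R., Gilbert, A., Indyk, P., Karloff, H. and Strauss, M. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*.

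Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Boneh, D., Bonneau, J., Bünz, B. and Fisch, B. (2018). Verifiable delay functions. *CRYPTO*.

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Cahill, J., Chen, X. and Wang, R. (2016). The gap between the null space property and the restricted isometry property. *Linear Algebra Appl.* 501.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Cheraghchi, M. (2010). *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL.

Csanky, L. (1976). Fast parallel matrix inversion algorithms. *SIAM J. Comput.* 5.

Dereziński, M., Epperly, E. and Meyer, R. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Dobkin, D., Lipton, R. and Reiss, S. (1979). Linear programming is log-space hard for P. *Inform. Process. Lett.* 8.

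Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.

Garber, D. (2025). First-order sparse convex optimization: better rates with sparse updates. arXiv:2506.19075.

Gregor, K. and LeCun, Y. (2010). Learning fast approximations of sparse coding. *ICML*.

Guruswami, V., Umans, C. and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56.

Jain, R. and Yao, P. (2011). A parallel approximation algorithm for positive semidefinite programming. *FOCS*.

Jambulapati, A., Lee, Y. T., Li, J., Padmanabhan, S. and Tian, K. (2020). Positive semidefinite programming: mixed, parallel, and width-independent. arXiv:2002.04830.

Kalai, Y., Raz, R. and Regev, O. (2016). On the space complexity of linear programming with preprocessing. *ITCS*.

Kalai, Y., Raz, R. and Rothblum, R. (2014). How to delegate computations: the power of no-signaling proofs. *STOC*.

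Karmarkar, I., O'Carroll, L. and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.

Luby, M. and Nisan, N. (1993). A parallel approximation algorithm for positive linear programming. *STOC*.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103.

Serna, M. (1991). Approximating linear programming is log-space complete for P. *Inform. Process. Lett.* 37.

Spielman, D. (1996). Highly fault-tolerant parallel computation. *FOCS*.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* 3.

Wu, W. and Fang, C. (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

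Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhao, T., Li, X., Xu, Y. and Liu, H. Statistical and computational tradeoffs of regularized Dantzig-type estimator. Manuscript.
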